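# A Matching-Free Proof of the 1/4 Bound for Maximum Quadratic Assignment with the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithm; quadratic assignment problem; triangle inequality

## 1 Introduction

An instance of the MAXIMUM QUADRATIC ASSIGNMENT PROBLEM consists of nonnegative $n\times n$ matrices $A=(a_{ij})$, $B=(b_{ij})$ and $C=(c_{ij})$. We seek a permutation $\pi$ of $V=\{1,\dots,n\}$ of largest weight
$$w(\pi)=\sum_{i\ne j}a_{\pi(i),\pi(j)}\,b_{ij}+\sum_{i}c_{i,\pi(i)},$$
where the first sum is over ordered pairs. Arkin, Hassin and Sviridenko [5] proved that the problem has a $\frac14$-approximation algorithm when the matrices are symmetric and $B$ obeys the triangle inequality (TI): $b_{ij}\le b_{ik}+b_{kj}$ for all $i,j,k\in V$. Their algorithm takes $O(n^3)$ time, or $O(n^2\log n)$ time if $C=0$, and can be derandomized.

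This note gives a simpler proof of that guarantee, under the same assumptions, by simplifying the algorithm. From [5] we keep the plan of solving a linear assignment problem and then making random swaps inside disjoint pairs. There, both steps are built on a maximum weight or greedy matching in $B$. We use the row averages of $B$ for the first step, and pairs chosen without looking at the input for the second. The matching and the arguments about it disappear, and TI is used only once, summed over $k$.

Our algorithm takes $O(n^3)$ time and can also be derandomized. For $C=0$ its randomized form takes $O(n^2)$ time, which is linear in the size of the input. The same proof covers asymmetric matrices, provided that $B$ satisfies TI in the directed form written above.

## 2 Special cases and related problems

Several special cases have better bounds. In MAX DISPERSION, $A$ is a single clique together with isolated vertices, and a ratio of $\frac12$ is known under TI [8]. In MAX CUT WITH GIVEN SIZES one may take $b_{ij}=1$ when exactly one of $i,j$ lies in a fixed set $X$, and $b_{ij}=0$ otherwise. A ratio of $\frac12$ is obtained in [2]. In MAX DICUT WITH GIVEN SIZES, $b_{ij}=1$ only when $i\in X$ and $j\notin X$. This matrix is asymmetric and satisfies TI, and again $\frac12$ is known [1]. In MAXIMUM LINEAR ARRANGEMENT, $b_{ij}=|i-j|$. A second theorem of [5] gives $\frac12$ for this case, and we do not revisit it.

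For symmetric matrices with TI and a purely quadratic objective, Nagarajan and Sviridenko [10] raised the ratio to $\frac{e-1}{2e}\approx0.316$, by an argument based on linear programming. We do not improve on their ratio. Without TI, Makarychev, Manokaran and Sviridenko [9] give a ratio of $\Omega(1/\sqrt n)$, and rule out a constant ratio unless NP has randomized quasipolynomial-time algorithms.

The ingredients we add to the plan of [5] are all familiar. Bounding distances by the row sums of a metric is a device from the work on metric cut and bisection problems [6, 7]. Pairing $i$ with $t-i$ modulo $n$ is the classical round-robin schedule, and the pairing used in [5] for linear arrangement is its round $t=1$. Counting only the outcomes in which one end of an edge stays and the other moves is the folklore $\frac14$ argument for MAX DICUT.

## 3 Algorithm

The diagonals of $A$ and $B$ do not enter $w$, and setting them to zero preserves TI. We therefore assume $a_{ii}=b_{ii}=0$.

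The algorithm is *Random_Reflection*, shown in Figure 1. The map $i\mapsto i'$ defined there is its own inverse. Hence the sets $\{i,i'\}$, of size one or two, partition $V$, and $\rho$ is a permutation that is its own inverse. Write $opt$ for the maximum of $w$, and $apx$ for the expected weight of the output.

> ***Random_Reflection***
>
> **input** Nonnegative $n\times n$ matrices $A,B,C$, with $A$ and $B$ symmetric and $B$ satisfying TI.
>
> **returns** A permutation of $V$.
>
> **begin**
>
> 1. For $i\in V$, let $r_i:=\frac1n\sum_k b_{ik}$ and $d_i:=\sum_k a_{ik}$.
> 2. By linear assignment, find a permutation $\sigma$ maximizing $F(\sigma):=\sum_i\big(2r_i\,d_{\sigma(i)}+c_{i,\sigma(i)}\big)$.
> 3. Draw $t$ uniformly from $V$. For $i\in V$, define $i'\in V$ by $i'\equiv t-i \pmod n$.
> 4. Toss one independent fair coin for each distinct set $\{i,i'\}$. For $i\in V$, let $\rho(i):=i'$ if the coin of its set shows heads, and $\rho(i):=i$ otherwise.
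> 5. **return** $\sigma\circ\rho$.
>
> **end**

*Figure 1: Algorithm Random_Reflection*

**Theorem 1** *If $A,B,C$ are nonnegative, $A$ and $B$ are symmetric, and $B$ satisfies TI, then $apx\ge\frac14\,opt$.*

**Proof:** By the definition of $d$, every permutation $\pi$ satisfies
$$F(\pi)=\sum_{i\ne j}a_{\pi(i),\pi(j)}\,(r_i+r_j)+\sum_i c_{i,\pi(i)}.\tag{1}$$
Averaging TI over $k$ gives $b_{ij}\le r_i+r_j$. Thus $w(\pi)\le F(\pi)$ for all $\pi$, and so $opt\le F(\sigma)$.

Since $\rho$ is its own inverse, the output has weight
$$w(\sigma\circ\rho)=\sum_{i\ne j}a_{\sigma(i),\sigma(j)}\,b_{\rho(i),\rho(j)}+\sum_i c_{\rho(i),\sigma(i)}.\tag{2}$$
For $i\neq j$ and every $t$,
$$E\big[\,b_{\rho(i),\rho(j)}\mid t\,\big]\ \ge\ \tfrac14\,\big(b_{ij'}+b_{i'j}\big).\tag{3}$$
Indeed, the right side is zero if $j=i'$. Otherwise $i$ and $j$ have different coins, and the two terms come from the outcomes (tails, heads) and (heads, tails).

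Each of $i'$ and $j'$ is uniform on $V$, so the right side of (3) has mean $\frac14(r_i+r_j)$. Also, $\rho(i)=i$ with probability at least $\frac12$. Hence each term of (2) is, in expectation, at least a quarter of the corresponding term of (1) for $\pi=\sigma$. Therefore $apx\ge\frac14F(\sigma)\ge\frac14\,opt$. ∎

It may help to point out what has been saved. In [5] the role of $r_i$ is played by the weight of the matching edge that covers $i$. The bound on $opt$ then needs an exchange argument for the matching, with separate attention to the uncovered vertex when $n$ is odd. The bound on $apx$ needs TI on the four distances between two matching edges, in order to relate them to the weights of those edges. Here the mate of $j$ is uniform, so its expected distance from $i$ is $r_i$ by definition. The lower bound on $apx$ uses no metric property, and the parity of $n$ plays no role.

Step 2 takes $O(n^3)$ time [3], and the other steps take $O(n^2)$ time. If $C=0$ then, as in [5], Step 2 reduces to sorting: assign the $k$-th largest $r_i$ to the $k$-th largest $d_j$, for every $k$. The total time is then $O(n^2)$.

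For a deterministic algorithm, try all $n$ values of $t$, fix the coins for each by the method of conditional expectations [4], and return the best permutation found. Each term of (2) depends on at most two coins, and each coin affects $O(n)$ terms. One value of $t$ thus costs $O(n^2)$ time, and the total remains $O(n^3)$.

If $C=0$, it suffices to try a single $t$, one that maximizes
$$g(t)=\sum_{i,j}a_{\sigma(i),\sigma(j)}\,(b_{i,t-j}+b_{t-i,j}),$$
with indices taken modulo $n$. This is because $g$ has mean $F(\sigma)$, and by (3) the expected weight given $t$ is at least $\frac14g(t)$. As $g$ is a sum of $2n$ cyclic convolutions of length $n$, the fast Fourier transform tabulates it in $O(n^2\log n)$ arithmetic operations.

We close by removing the symmetry assumption. Let $r_i$ and $d_i$ be as in Step 1, and let $s_i=\frac1n\sum_k b_{ki}$ and $e_i=\sum_k a_{ki}$ be their column counterparts.

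**Theorem 2** *Let $A,B,C$ be nonnegative but not necessarily symmetric, and suppose that $b_{ij}\le b_{ik}+b_{kj}$ for all $i,j,k\in V$. If Step 2 uses $F(\sigma)=\sum_i\big(r_i\,d_{\sigma(i)}+s_i\,e_{\sigma(i)}+c_{i,\sigma(i)}\big)$, then $apx\ge\frac14\,opt$.*

**Proof:** Equation (1) now holds with $r_i+s_j$ in place of $r_i+r_j$. Averaging TI over $k$ gives $b_{ij}\le r_i+s_j$, so again $opt\le F(\sigma)$. Neither (2) nor (3) used symmetry, and the right side of (3) now has mean $\frac14(r_i+s_j)$. The same term-by-term comparison gives $apx\ge\frac14F(\sigma)$. ∎
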